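\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\diamond$}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\tV}{\widetilde{\mathbf{V}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\act}{\mathcal{A}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}

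\title{\textbf{Error clipping for a short proof of support recovery in group-regularized matrix factorization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Group-regularized factorization of linked matrices alternates between two group lasso problems, and the zero patterns of their solutions determine the estimated modules. Park and MacDonald (2026) showed that one such update recovers the true group support, even when the fixed factor is perturbed and has spurious columns. Their proof constructs a primal--dual witness. We replace that construction by one elementary inequality: clipping the estimation error on the active groups and deleting it on the inactive groups strictly lowers the objective, unless it changes nothing. Support recovery and the error bound follow together. The proof uses no optimality conditions, auxiliary optimization problem, matrix inverse, or covering argument. It retains the full range of coherence and tuning parameters, and it makes the constants explicit.

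\vspace{2mm}
\noindent\textit{Keywords}: group lasso; linked matrix factorization; maximum principle; mutual coherence; support recovery.
\end{abstract}

\section{Introduction}

Studies that measure several omics platforms in several cohorts produce matrices that are linked by both rows and columns. Such data can be summarized by low-rank \textit{modules}, each confined to some of the platforms and some of the cohorts \citep{lock2022}. The GL-BIDIFAC+ method of \citet{park2026} estimates these modules by fitting $\bY\approx\bU\bV^\top$ with group lasso penalties \citep{yuan2006} on both factors.

The main theoretical result for this method is Proposition 4 of \citet{park2026}. It concerns the update of $\bU$ when the other factor is held at an approximation $\tV$ with nearly orthogonal columns. For an explicit interval of tuning parameters, the update selects exactly the active groups and estimates each of them accurately. The original proof is indirect, as is usual for exact selection results. It builds a second estimator that knows the support, and then certifies that this estimator solves the original problem.

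We give a direct proof of the same result. The conclusion says that the estimator lies in a product of balls around the truth, with radius zero on the inactive groups. We show that projecting any matrix outside this set onto it lowers the objective, so no minimizer can lie outside. The verification consists of expanding a square and checking two cases.

Section~\ref{sec:setup} describes the update, and Section~\ref{sec:related} reviews earlier arguments. Section~\ref{sec:method} introduces the projection, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. Appendix~\ref{sec:proofs} contains complete proofs, which do not rely on any of the cited results.

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$. The Euclidean norm is $\norm{\cdot}_2$, and the Frobenius norm and inner product are $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$. The largest Euclidean norm of a column of $\bA$ is $\norm{\bA}_{1,2}$. The rows $[m]$ are partitioned into groups $\mathcal G_1,\dots,\mathcal G_p$, the largest of which has size $M$. For $\bA\in\mathbb R^{m\times d}$, \textit{block} $(i,l)$ is the part of column $l$ in rows $\mathcal G_i$. It is denoted by the matching lowercase letter, $\ba_{il}=\bA_{\mathcal G_i,l}$.

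\section{Setup}\label{sec:setup}

We observe
\[
\bY=\bU_*\bV_*^\top+\bE,\qquad \bU_*\in\mathbb R^{m\times r},\quad \bV_*=[\bv^*_1,\dots,\bv^*_r]\in\mathbb R^{n\times r}.
\]
Fix a nonzero matrix $\tV=[\tv_1,\dots,\tv_d]\in\mathbb R^{n\times d}$ with $d\ge r$. Its first $r$ columns approximate $\bV_*$, and the others are spurious. Given weights $\omega_{il}>0$ and a tuning parameter $\lambda_U>0$, the $\bU$-update minimizes
\begin{equation}\label{eq:obj}
F(\bU)=\frac12\norm{\bY-\bU\tV^\top}_F^2+\lambda\sum_{i=1}^p\sum_{l=1}^d\omega_{il}\norm{\bu_{il}}_2,
\qquad \lambda=mn\lambda_U,
\end{equation}
over $\bU\in\mathbb R^{m\times d}$. This is the problem of \citet{park2026}, written without vectorization. A minimizer exists because $F$ is continuous and coercive.

The target is the padded matrix $\bU^0=[\bU_*,\bzero]\in\mathbb R^{m\times d}$. Its \textit{active} blocks form the set
\[
\act=\{(i,l):\bu^0_{il}\ne\bzero\}\subseteq[p]\times[r].
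\]
Let $c_\beta$ and $C_\beta$ be the smallest and largest values of $\norm{\bu^0_{il}}_2$ on $\act$. Let $\omega_{\max}$ be the largest active weight and $\omega_{\min}$ the smallest inactive weight. As in the original result, we require $\omega_{\max}\le\omega_{\min}$ throughout. (If all blocks are active, $\omega_{\min}$ can be any number satisfying this inequality.) Finally, put
\[
L=\norm{\tV}_{1,2},\qquad g=\min_{l\in[d]}\norm{\tv_l}_2^2,\qquad \epsilon_V=\max_{k\in[r]}\norm{\bv^*_k-\tv_k}_2 .
\]

\section{Related methods}\label{sec:related}

\subsection{Primal--dual witness}

The standard approach to exact selection first minimizes over the true support and then shows that the result is optimal without that restriction. It was developed for the lasso by \citet{fuchs2005}, \citet{tropp2006a} and \citet{wainwright2009}, among others. Each row group in \eqref{eq:obj} gives a multivariate regression with a shared design, for which the closest earlier analyses are \citet{tropp2006b} and \citet{obozinski2011}.

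\citet{park2026} take this route. They solve the restricted optimality equations using the inverse of the active Gram matrix, and split the candidate subgradient into four terms. These terms are bounded with a lemma on inverses of block matrices and a covering argument for the projected noise. A second calculation treats the active groups. Individual estimates in this proof can be shortened. However, a witness proof still has to introduce the restricted estimator, control it through its optimality conditions, certify it on the inactive groups, and transfer the conclusion to other minimizers. Our argument needs none of these steps.

\subsection{Sup-norm bounds and iterative thresholding}

\citet{lounici2008} bounds the sup-norm error of every lasso solution under a coherence condition, and \citet{lounici2011} treat the group lasso. This approach combines optimality conditions with a cone inequality and a restricted eigenvalue bound. It needs smaller coherence than we allow, and it identifies the support only after a further thresholding step.

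Coherence is also used to control the support and sup-norm error of iterative thresholding algorithms \citep{maleki2009,jiao2017}. Our bound \eqref{eq:cross} on the interaction between columns is the usual one from that literature. There it drives an induction over iterates, whereas we use it once, to compare two values of $F$.

\subsection{Variational maximum principles}

In the calculus of variations, a classical way to confine a minimizer to a convex set is to show that truncation or projection lowers the energy. \citet{diening2013} give a finite element version for vector-valued functions. We borrow this idea. Our contribution is to show that it applies to the group lasso under a coherence condition and gives exact support recovery. We are not aware of an earlier use for this purpose.

\section{Proposed method}\label{sec:method}

Fix a radius $\rho>0$. For any $\bU\in\mathbb R^{m\times d}$, we split the error into a \textit{clipped part} $\bC$ and an \textit{excess} $\bW$:
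\begin{equation}\label{eq:clip}
\bU-\bU^0=\bC+\bW,\qquad
\bc_{il}=
\begin{cases}
\dfrac{\rho\,(\bu_{il}-\bu^0_{il})}{\max\{\rho,\norm{\bu_{il}-\bu^0_{il}}_2\}}, & (i,l)\in\act,\\[3mm]
\bzero, & (i,l)\notin\act.
\end{cases}
\end{equation}
Every block of $\bC$ has norm at most $\rho$. On an active block, either $\bw_{il}=\bzero$, or $\bc_{il}$ has norm $\rho$ and the same direction as $\bw_{il}$. Hence
\begin{equation}\label{eq:facts}
\bc_{il}^\top\bw_{il}=\rho\norm{\bw_{il}}_2\quad\text{on }\act,
\qquad\qquad
\bc_{il}=\bzero,\ \ \bw_{il}=\bu_{il}\quad\text{off }\act.
\end{equation}
The excess vanishes exactly when $\bU$ has no false positives and all its active errors are at most $\rho$.

We will compare $F(\bU)$ with $F(\bU-\bW)$. The obstacle to studying a minimizer directly is that it might have many large false positives, while the coherence condition controls only $r$ columns at a time. The splitting \eqref{eq:clip} removes this obstacle. Everything uncontrolled is placed in $\bW$, whose interaction with itself is a square and can be discarded. What remains is its interaction with $\bC$, which has bounded blocks and at most $r$ nonzero columns.

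\section{Theoretical analysis}\label{sec:theory}

We work under Assumption 1 of \citet{park2026}, which in our notation reads as follows.

\begin{assumption}\label{ass}
There are constants $\alpha\in[0,1/2)$, $\kappa\in(0,1)$ and $\sigma\ge0$ with these properties.
\begin{enumerate}
\item \textit{Coherence.} $|\tv_k^\top\tv_l|\le\alpha g/r$ whenever $k\ne l$.
\item \textit{Comparable columns.} $g\ge\kappa L^2$.
\item \textit{Noise.} $\bE$ has independent entries, and each entry $e$ satisfies $\mathbb E\exp(te)\le\exp(\sigma^2t^2/2)$ for all $t\in\mathbb R$.
\end{enumerate}
\end{assumption}

The noise and the error in $\tV$ enter only through the score at the target,
\[
\bZ=(\bY-\bU^0\tV^\top)\tV,\qquad N=\max_{i,l}\norm{\bz_{il}}_2 .
\]
Our first result is deterministic.

\begin{proposition}[Clipping lowers the objective]\label{prop:clip}
Let Assumption~\ref{ass}.1 hold with $g>0$, and suppose that $N<\nu\le(1-2\alpha)\lambda\omega_{\min}$. Take
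\[
\rho=\frac{\nu+\lambda\omega_{\max}}{(1-\alpha)g}
\]
in \eqref{eq:clip}. Then every $\bU\in\mathbb R^{m\times d}$ satisfies
\begin{equation}\label{eq:descent}
F(\bU)-F(\bU-\bW)\ \ge\ (\nu-N)\sum_{i,l}\norm{\bw_{il}}_2 .
\end{equation}
In particular, every minimizer of $F$ has $\bW=\bzero$.
\end{proposition}

A tail bound for $N$ then gives the main result.

\begin{proposition}[One-step support recovery; Proposition 4 of \citealp{park2026}]\label{prop:main}
Let Assumption~\ref{ass} hold. For $\eta\in(0,1)$, put
\[
\tau=\sqrt{M\log 5}+\sqrt{\log(2pd/\eta)},\qquad
C_\alpha=\frac{1-2\alpha}{3(1-\alpha)}+\frac{1-2\alpha}{3},
\]
and suppose that
\begin{equation}\label{eq:range}
\frac{3L\max\{2(1-\alpha)\sigma\tau,\ rC_\beta\epsilon_V\}}{(1-2\alpha)\omega_{\min}}
\ <\ mn\lambda_U\ \le\
\frac{c_\beta(1-\alpha)\kappa L^2}{C_\alpha\omega_{\min}+\omega_{\max}} .
\end{equation}
Then, with probability at least $1-\eta$, the minimizer $\widehat\bU$ of \eqref{eq:obj} is unique, its set of nonzero blocks is $\act$, and
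\begin{equation}\label{eq:error}
\max_{(i,l)\in\act}\norm{\hat\bu_{il}-\bu^0_{il}}_2\le
\frac{(C_\alpha\omega_{\min}+\omega_{\max})\,mn\lambda_U}{\kappa(1-\alpha)L^2}.
\end{equation}
\end{proposition}

The original statement has $\sigma/c_E$ in place of $\sigma$ in \eqref{eq:range}, for an unspecified universal constant $c_E>0$. Proposition~\ref{prop:main} shows that $c_E=1$ is valid, while the usual Chernoff bound in the original covering step gives $c_E=1/\sqrt2$. The constant $C_\alpha$ in the original proof is ours plus a small $\delta>0$. Decreasing $c_E$ or increasing $C_\alpha$ can only narrow \eqref{eq:range} and loosen \eqref{eq:error}, so Proposition~\ref{prop:main} contains the original result in full.

Because \eqref{eq:descent} holds for every $\bU$, it also covers inexact updates, such as a proximal gradient iteration that is stopped early. Under the conditions of Proposition~\ref{prop:clip}, suppose that $F(\bU)\le\min F+\Delta$. Then $\sum_{i,l}\norm{\bw_{il}}_2\le\Delta/(\nu-N)$. The norms of the inactive blocks therefore sum to at most $\Delta/(\nu-N)$, and each active error is at most $\rho+\Delta/(\nu-N)$.

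\section{Discussion}\label{sec:discussion}

The one-step guarantee for GL-BIDIFAC+ follows from a single comparison of objective values and a single tail bound. The comparison (i) applies directly to every minimizer, (ii) excludes false positives and bounds the active errors at the same time, and (iii) treats noise and design perturbation through one quantity, $N$.

Like the original result, Proposition~\ref{prop:main} concerns one update with $\tV$ fixed, and transposition gives the corresponding statement for the $\bV$-update. It does not describe the whole alternating algorithm, in which $\tV$ depends on $\bE$. Proposition~\ref{prop:clip} remains valid for data-dependent factors and weights, but its coherence and score conditions would have to be verified along the iterations.

\begin{thebibliography}{99}

\bibitem[Diening et~al., 2013]{diening2013}
Diening, L., Kreuzer, C., and Schwarzacher, S. (2013). Convex hull property and maximum principle for finite element minimisers of general convex functionals. arXiv:1302.0112.

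\bibitem[Fuchs, 2005]{fuchs2005}
Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. \textit{IEEE Transactions on Information Theory}, 51(10):3601--3608.

\bibitem[Hsu et~al., 2012]{hsu2012}
Hsu, D., Kakade, S.~M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \textit{Electronic Communications in Probability}, 17(52):1--6.

\bibitem[Jiao et~al., 2017]{jiao2017}
Jiao, Y., Jin, B., and Lu, X. (2017). Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121.

\bibitem[Lock et~al., 2022]{lock2022}
Lock, E.~F., Park, J.~Y., and Hoadley, K.~A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. \textit{Annals of Applied Statistics}, 16(1):193--215.

\bibitem[Lounici, 2008]{lounici2008}
Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \textit{Electronic Journal of Statistics}, 2:90--102.

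\bibitem[Lounici et~al., 2011]{lounici2011}
Lounici, K., Pontil, M., van~de Geer, S., and Tsybakov, A.~B. (2011). Oracle inequalities and optimal inference under group sparsity. \textit{Annals of Statistics}, 39(4):2164--2204.

\bibitem[Maleki, 2009]{maleki2009}
Maleki, A. (2009). Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193.

\bibitem[Obozinski et~al., 2011]{obozinski2011}
Obozinski, G., Wainwright, M.~J., and Jordan, M.~I. (2011). Support union recovery in high-dimensional multivariate regression. \textit{Annals of Statistics}, 39(1):1--47.

\bibitem[Park and MacDonald, 2026]{park2026}
Park, J.~Y. and MacDonald, P.~W. (2026). Group-regularized matrix factorization for fast and reliable module discovery in pan-omics pan-cancer studies. arXiv:2608.04826.

\bibitem[Tropp, 2006a]{tropp2006a}
Tropp, J.~A. (2006a). Just relax: Convex programming methods for identifying sparse signals in noise. \textit{IEEE Transactions on Information Theory}, 52(3):1030--1051. Corrigendum in the same journal, 2009.

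\bibitem[Tropp, 2006b]{tropp2006b}
Tropp, J.~A. (2006b). Algorithms for simultaneous sparse approximation. Part II: Convex relaxation. \textit{Signal Processing}, 86(3):589--602.

\bibitem[Wainwright, 2009]{wainwright2009}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Transactions on Information Theory}, 55(5):2183--2202.

\bibitem[Yuan and Lin, 2006]{yuan2006}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \textit{Journal of the Royal Statistical Society, Series B}, 68(1):49--67.

\end{thebibliography}

\newpage
\begin{center}{\LARGE\textbf{Supplementary materials}}\end{center}
\appendix

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:clip}}

\begin{proof}
Since $\bU-\bW=\bU^0+\bC$, expanding the square in \eqref{eq:obj} gives
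\[
F(\bU)-F(\bU-\bW)=\frac12\norm{\bW\tV^\top}_F^2+\langle\bC\tV^\top\tV-\bZ,\bW\rangle
+\lambda\sum_{i,l}\omega_{il}\bigl(\norm{\bu_{il}}_2-\norm{\bu_{il}-\bw_{il}}_2\bigr).
\]
Block $(i,l)$ of $\bC\tV^\top\tV-\bZ$ is $\norm{\tv_l}_2^2\,\bc_{il}+\bb_{il}$, where
\begin{equation}\label{eq:cross}
\bb_{il}=\sum_{k\le r,\ k\ne l}(\tv_k^\top\tv_l)\,\bc_{ik}-\bz_{il},
\qquad \norm{\bb_{il}}_2\le\alpha g\rho+N,
\end{equation}
by Assumption~\ref{ass}.1 and $\norm{\bc_{ik}}_2\le\rho$. Dropping the nonnegative first term, we obtain $F(\bU)-F(\bU-\bW)\ge\sum_{i,l}D_{il}$ with
\[
D_{il}=\norm{\tv_l}_2^2\,\bc_{il}^\top\bw_{il}-(\alpha g\rho+N)\norm{\bw_{il}}_2
+\lambda\omega_{il}\bigl(\norm{\bu_{il}}_2-\norm{\bu_{il}-\bw_{il}}_2\bigr).
\]

\paragraph{Active blocks} By \eqref{eq:facts}, the triangle inequality and the definition of $\rho$,
\[
D_{il}\ge(g\rho-\alpha g\rho-N-\lambda\omega_{\max})\norm{\bw_{il}}_2=(\nu-N)\norm{\bw_{il}}_2 .
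\]

\paragraph{Inactive blocks} The bounds $\nu\le(1-2\alpha)\lambda\omega_{\min}$ and $\omega_{\max}\le\omega_{\min}$ give $g\rho\le2\lambda\omega_{\min}$. By \eqref{eq:facts},
\[
D_{il}\ge(\lambda\omega_{\min}-\alpha g\rho-N)\norm{\bw_{il}}_2
\ge\{(1-2\alpha)\lambda\omega_{\min}-N\}\norm{\bw_{il}}_2\ge(\nu-N)\norm{\bw_{il}}_2 .
\]

Summing over the blocks proves \eqref{eq:descent}. At a minimizer the left side of \eqref{eq:descent} is at most zero, which forces $\bW=\bzero$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
Substituting the model into the definition of $\bZ$ gives
\[
\bz_{il}=\bE_{\mathcal G_i,:}\tv_l+\sum_{k=1}^r\{(\bv^*_k-\tv_k)^\top\tv_l\}\,\bu^0_{ik}.
\]
The sum has norm at most $rC_\beta\epsilon_VL$. By Assumption~\ref{ass}.3, the vector $\bx=\bE_{\mathcal G_i,:}\tv_l$ satisfies $\mathbb E\exp(\ba^\top\bx)\le\exp(\sigma^2L^2\norm{\ba}_2^2/2)$ for every $\ba$. Since $\tau^2\ge M\log5+\log(2pd/\eta)$, Lemma~\ref{lem:tail} below yields
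\[
\mathbb P(\norm{\bx}_2>2\sigma L\tau)\le2^{M/2}e^{-\tau^2}\le\eta/(pd).
\]
A union bound over the $pd$ blocks shows that, with probability at least $1-\eta$,
\[
N\le2\sigma L\tau+rC_\beta\epsilon_VL
<\left\{\frac{1-2\alpha}{3(1-\alpha)}+\frac{1-2\alpha}{3}\right\}\lambda\omega_{\min}
=C_\alpha\lambda\omega_{\min},
\]
where the strict inequality comes from the lower bound in \eqref{eq:range}.

On this event, choose $\nu$ with $N<\nu<C_\alpha\lambda\omega_{\min}$. As $\alpha<1/2$, we have $C_\alpha\le1-2\alpha$, so Proposition~\ref{prop:clip} applies. Every minimizer therefore vanishes off $\act$, and its error on each active block is at most
\[
\rho<\frac{(C_\alpha\omega_{\min}+\omega_{\max})\lambda}{(1-\alpha)\kappa L^2}\le c_\beta ,
\]
by Assumption~\ref{ass}.2 and the upper bound in \eqref{eq:range}. This proves \eqref{eq:error}. Because $\rho<c_\beta$, no active block is estimated as zero, and the support is exactly $\act$.

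Finally, the Gram matrix of $\tv_1,\dots,\tv_r$ is strictly diagonally dominant, so these vectors are linearly independent. Thus $F$ is strictly convex on the matrices that vanish outside the first $r$ columns. All minimizers lie in this subspace, so there is only one.
\end{proof}

\subsection{Supporting lemma}

The following bound is standard, as is its proof by Gaussian averaging; see, for example, \citet{hsu2012}.

\begin{lemma}\label{lem:tail}
Let $s\ge0$, and let the random vector $\bx\in\mathbb R^k$ satisfy $\mathbb E\exp(\ba^\top\bx)\le\exp(s^2\norm{\ba}_2^2/2)$ for all $\ba\in\mathbb R^k$. Then $\mathbb P(\norm{\bx}_2>2s\tau)\le2^{k/2}e^{-\tau^2}$ for every $\tau>0$.
\end{lemma}

\begin{proof}
If $s=0$, then $\bx=\bzero$ almost surely. Otherwise, let $\bh\sim\mathcal N(\bzero,\mathbf I_k)$ be independent of $\bx$. Evaluating the middle expectation below in the two possible orders gives
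\[
\mathbb E\exp\left(\frac{\norm{\bx}_2^2}{4s^2}\right)
=\mathbb E\exp\left(\frac{\bh^\top\bx}{\sqrt2\,s}\right)
\le\mathbb E\exp\left(\frac{\norm{\bh}_2^2}{4}\right)=2^{k/2}.
\]
The claim follows from Markov's inequality.
\end{proof}

\end{document}
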